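# Beyond the Gaussian Reverse Gap: Conditional Lower Bounds for the Cut Norm of Rectangular Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Han and Zhang used a spiked Gaussian model to show, under a low-degree conjecture, that approximating the cut norm of an order-$d$ tensor of side $p$ requires distortion $p^{(d-2)/4}$ up to logarithms. The standard algorithm has distortion $O(p^{(d-2)/2})$, even when two modes have arbitrary length $N\ge p$. In this rectangular format we raise the conditional lower bound to $p^{(d-2)/3-\varepsilon}$, for every $d\ge3$ and $\varepsilon>0$.

We give two constructions. The first is a reverse detection–estimation gap with $N$ polynomial in $p$, whose hardness rests on a model-specific low-degree conjecture. The second has $N\le\exp(p^\varepsilon)$ and uses no low-degree conjecture. It assumes local pseudorandom generators, possibly noisy, with arbitrary polynomial stretch and security slightly above $\exp(\sqrt n)$. Both constructions lie in a class of tensors on which we give a deterministic $O(p^{(d-2)/3})$ approximation, so the exponent is conditionally optimal on that class. The equal-sided case $N=p$ remains open.

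## 1 Introduction

The *cut norm* of a real tensor $T$ of order $d$ is

$$\|T\|_\square=\max_{I_1,\dots,I_d}\Big|\sum_{i_1\in I_1,\dots,i_d\in I_d}T_{i_1,\dots,i_d}\Big|.$$

Throughout, $d\ge3$ is fixed and $k=d-2$. A tensor has *format* $(p,N)$ if its first $k$ modes have length $p$ and its last two have length $N\ge p$. Grothendieck's inequality handles two modes at constant cost, and random signs handle each remaining mode at cost $\sqrt p$. This gives polynomial-time distortion $O_d(p^{k/2})$ for every $N$ (Khot and Naor, 2008; He, Li and Zhang, 2013). We ask how much of the cost $\sqrt p$ per short mode is necessary.

Tang, Han and Zhang (2026) approach such questions through *reverse detection–estimation gaps*. In such a gap, a signal of norm $s_p$ is hard to detect, although an efficient estimator has error $r_p\ll s_p$. This rules out distortion $o(s_p/r_p)$. Their spiked Gaussian tensor gives a cost of $p^{1/4}$ per short mode, up to logarithms. They ask whether the hardness construction can be strengthened, and when the ratio $s_p/r_p$ predicts the optimal distortion.

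### 1.1 Main contributions

Under either of two hardness assumptions, we show that the Gaussian prediction is too small by a polynomial factor once the last two modes are long.

**A ceiling for Gaussian observations.** Suppose a signal is observed in i.i.d. Gaussian noise and the observation serves as the estimator. For every prior and every $N$, detection is easy once $s_p/r_p\gg p^{k/4}$ (Proposition 1). Changing only the spike or the format therefore cannot improve the exponent.

**A larger reverse gap.** For every rational $\kappa\in(0,1)$, we construct a sparse planted model with $N$ polynomial in $p$ and

$$\frac{s_p}{r_p}\asymp\frac{p^{k/(3+\kappa)}}{(\log p)^k}.$$

We prove that its low-degree likelihood ratio has norm $1+o_{\mathbb P}(1)$ up to degree $p^{\Omega(1)}$. Under the low-degree conjecture for this model, the ratio is a lower bound on distortion (Theorem 1). For example, $p\times p^3\times p^3$ tensors then require distortion $p^{4/15}/\log p$.

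**Hardness from local generators.** An approximation with distortion $p^{k/3-\varepsilon}$ in all formats would break every constant-locality pseudorandom generator of sufficiently large polynomial stretch, in time $\exp(O(\sqrt n\log^2n))$. It would solve sparse noisy parity with that many equations in the same time. This gives a second conditional lower bound, with $N\le\exp(p^\varepsilon)$ (Theorem 2).

**A matching algorithm.** Both constructions produce *selection tensors*, defined in Section 2.3. On this class a deterministic polynomial-time algorithm has distortion $O_d(p^{k/3})$ (Theorem 3).

### 1.2 Related literature

**Boolean multilinear optimization.** Hsieh et al. (2024) give certifiable versions of the Khot–Naor bound and trade-offs between time and accuracy. Håstad and Venkatesh (2004) prove subpolynomial worst-case hardness for the advantage over a random assignment in Max-3-Lin. Khot and Naor reduce that problem to computing the $\ell_1$ diameter of a convex body, for which their factor is optimal in the oracle model (Brieden et al., 2001). The oracle bound does not apply to explicitly given tensors. The largest earlier hardness exponent that we know for the cut norm is the $k/4$ of Tang, Han and Zhang.

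**Average-case constructions.** Inapproximability from random constraints and from local generators goes back to Feige (2002) and Applebaum (2013). The closest predecessor of our planted model is the constraint system of Bhaskara et al. (2012). It has a large alphabet and arity up to the square root of the number of variables. For the low-degree method, see Hopkins (2018) and Kunisky, Wein and Bandeira (2019).

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, $e_b$ for a standard basis vector, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless marked. Hadamard matrices are the Sylvester matrices, whose orders are powers of two. Implicit constants may depend on all parameters declared fixed.

### 1.4 Organization

Section 2 states the Gaussian ceiling and introduces selection tensors. Sections 3 and 4 give the two lower bounds, and Section 5 discusses what remains open. The appendices contain the algorithm, an algebraic lemma, and the remaining proofs.

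## 2 The Gaussian Example and the General Construction

### 2.1 Approximation guarantees

Let $\|T\|_\pm$ be the maximum of $|\langle T,x^{(1)}\otimes\dots\otimes x^{(d)}\rangle|$ over sign vectors. An indicator is an average of two sign vectors, and a sign vector is a difference of two indicators. Hence

$$\|T\|_\square\le\|T\|_\pm\le2^d\|T\|_\square.\tag{1}$$

An *approximator with distortion* $\gamma_p$ is a single randomized algorithm $f$, running in time polynomial in its input size, such that

$$\gamma_p^{-1}\|T\|_\square\le f(T)\le\|T\|_\square$$

with probability at least $2/3$ on each input. A two-sided guarantee with computable factors can be rescaled to this form. Taking a median of repetitions makes the failure probability $o(1)$.

### 2.2 The Gaussian ceiling

**Proposition 1.** *Let $N=N_p\ge p$ and $\nu=p^kN^2$. Let $Z$ have format $(p,N)$ and i.i.d. standard Gaussian entries. Consider testing $Y=Z$ against $Y=\mu+Z$, where $\mu$ is independent of $Z$ and $\|\mu\|_\square\ge s_p$ almost surely. Suppose that $\mathbb P(\|Z\|_\square\le r_p)\to1$ and $s_p/(r_pp^{k/4})\to\infty$. Then both error probabilities of the test $\|Y\|_F^2>\nu+s_p^2/(2\nu)$ tend to zero.*

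The proof is in Appendix C.1.

### 2.3 Selection tensors

A *list system* $U$ consists of $M$ lists $(u_{b\ell})_{\ell\in[L]}$, $b\in[M]$, of vectors in $\{0,\pm1\}^p$. Here $L$ is a power of two. Define

$$F_U(x)=\sum_{b=1}^M\max_{\ell\in[L]}|\langle u_{b\ell},x\rangle|^k,\qquad \operatorname{val}(U)=\max_{x\in\{\pm1\}^p}F_U(x).$$

Let $h_1,\dots,h_L$ be the rows of the Hadamard matrix of order $L$. Put $g_{b\ell}=e_b\otimes h_\ell$, viewed as a vector of length $N=ML$. The *selection tensor* of $U$ is

$$T_U=L^{-2}\sum_{b,\ell}u_{b\ell}^{\otimes k}\otimes g_{b\ell}\otimes g_{b\ell}.$$

Its two long modes select one vector from each list.

**Lemma 1 (Exact value).** $\|T_U\|_\pm=\operatorname{val}(U)$.

*Proof.* For $y,z\in\{\pm1\}^N$, set $\hat y_{b\ell}=\langle y,g_{b\ell}\rangle/L$, and define $\hat z$ likewise. Parseval's identity gives $\sum_\ell\hat y_{b\ell}^2=\sum_\ell\hat z_{b\ell}^2=1$ for each $b$. By Cauchy–Schwarz and the arithmetic–geometric mean inequality,

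$$\Big|\sum_{b,\ell}\hat y_{b\ell}\hat z_{b\ell}\prod_{j=1}^k\langle u_{b\ell},x^{(j)}\rangle\Big|\le\sum_b\max_\ell\prod_{j=1}^k|\langle u_{b\ell},x^{(j)}\rangle|\le\frac1k\sum_{j=1}^kF_U(x^{(j)}).$$

For equality, take every $x^{(j)}$ to be the same maximizer of $F_U$, and let $\ell(b)$ be a best index in list $b$. Give $y$ the blocks $h_{\ell(b)}$ and $z$ the blocks $\pm h_{\ell(b)}$, with signs that make each term nonnegative. ∎

Both constructions bound the null value through the next lemma.

**Lemma 2 (Null value).** *Let $\tau\ge q\ge1$ and $M=q^kp$. Suppose the $M$ lists are independent and every vector has at most $q^2$ nonzero entries. Suppose also that, for every $b$ and every $x\in\{\pm1\}^p$,*

$$\mathbb P\big(\max_\ell|\langle u_{b\ell},x\rangle|>\tau\big)\le q^{-k}.\tag{2}$$

*Then $\operatorname{val}(U)\le7M\tau^k$ with probability at least $1-2^{-5p}$.*

*Proof.* For fixed $x$, the number of lists in which the event in (2) occurs has mean at most $p$. By the Chernoff bound, it exceeds $6p$ with probability at most $2^{-6p}$. Otherwise

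$$F_U(x)\le M\tau^k+6pq^{2k}=M(\tau^k+6q^k)\le7M\tau^k.$$

Take a union bound over the $2^p$ choices of $x$. ∎

## 3 Planted Consistent Paths

### 3.1 The reverse detection–estimation gap

Fix rationals $\kappa\in(0,1)$ and $t>(k+3+\kappa)/\kappa$. Let $q$ tend to infinity through those powers of two for which $q^\kappa$ and $q^t$ are also powers of two. Set

$$B=q^{1+\kappa},\qquad p=q^{3+\kappa},\qquad M=q^kp,\qquad L=q^t.$$

Divide the $p$ coordinates into *cells* of $q$ coordinates each, indexed by $[q]\times[B]$. Let $\Sigma\subset\{\pm1\}^q$ consist of the rows of the Hadamard matrix of order $q$ and their negatives, so that $|\Sigma|=2q$.

Draw independent uniform functions $c_b:[q]\to[B]$ for $b\in[M]$. The *path* $\Gamma_b$ is the set of cells $\{(\xi,c_b(\xi)):\xi\in[q]\}$. The paths are public under both hypotheses, and every vector in list $b$ vanishes off $\Gamma_b$.

- Under the null $\mathbb Q$, each $u_{b\ell}$ carries an independent uniform element of $\Sigma$ in each cell of $\Gamma_b$.
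- Under the alternative $\mathbb P$, start from a null sample. Draw $w\in\{\pm1\}^p$ with an independent uniform element of $\Sigma$ in every cell. In each list $b$, replace the vector at an independent uniform position $\ell_b$ by the restriction of $w$ to $\Gamma_b$.

The estimator is $\hat\mu=T_U$. The parameter $\mu$ is zero under $\mathbb Q$. Under $\mathbb P$, it is the sum of the $M$ planted terms of $T_U$.

Three scales motivate these choices. A planted vector has inner product $q^2$ with $w$. A random sign vector achieves about $q$. Copying a vector from one list achieves at most about $q$ against a typical other list, because two paths rarely meet. The gain is about $q$ per short mode, in dimension slightly above $q^3$.

**Proposition 2 (Signal and radius).** *Let $\tau=q\log_2(8Lq^k)$, $s_p=2^{-d}Mq^{2k}$ and $r_p=7M\tau^k$. Then $\|\mu\|_\square\ge s_p$ under $\mathbb P$. Under both laws, $\|\hat\mu-\mu\|_\square\le r_p$ with probability tending to one. Moreover,*

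$$\frac{s_p}{r_p}\asymp\frac{p^{k/(3+\kappa)}}{(\log p)^k}.$$

Conditionally on the paths, let $\Lambda=d\mathbb P/d\mathbb Q$. Let $\Lambda_{\le D}$ be its projection onto the span of functions depending on at most $D$ of the vectors $u_{b\ell}$. This space contains all polynomials of degree at most $D$ in the entries of $U$ or of $T_U$.

**Proposition 3 (Low-degree bound).** *Fix $0<\delta<\kappa-(k+3+\kappa)/t$, and let $D=\lfloor q^\delta\rfloor$. Then $\|\Lambda_{\le D}\|_{L^2(\mathbb Q)}\to1$ in probability over the paths.*

Both propositions are unconditional. They are proved in Appendices C.2 and C.3.

### 3.2 Computational lower bound

A test *strongly distinguishes* two laws if both of its error probabilities tend to zero. Proposition 3 is evidence for the following conjecture, but does not prove it.

**Conjecture 1.** *For the fixed parameters $d,\kappa,t$ above, no uniform randomized polynomial-time test strongly distinguishes $\mathbb P$ from $\mathbb Q$.*

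**Theorem 1 (Conditional lower bound with polynomially related sides).** *Assume Conjecture 1 for $d,\kappa,t$, and let $C=(k+3+\kappa+t)/(3+\kappa)$. Every approximator with distortion $\gamma_p$ on selection tensors of format $(p,N)$ with $N\le p^C$ satisfies*

$$\limsup_{p\to\infty}\ \gamma_p\,\frac{(\log p)^k}{p^{k/(3+\kappa)}}>0.$$

*Proof.* We apply the thresholding argument of Tang, Han and Zhang. The model has $N=ML=p^C$. If the conclusion fails, then $\gamma_p=o(s_p/r_p)$. By Proposition 2, with probability tending to one, $f(T_U)\le r_p$ under $\mathbb Q$ and $f(T_U)\ge(s_p-r_p)/\gamma_p>r_p$ under $\mathbb P$. The threshold $r_p$ is an efficiently computable integer, so this contradicts Conjecture 1. ∎

The exponent exceeds $k/4$ for every $\kappa<1$ and tends to $k/3$ as $\kappa\to0$. Taking $d=3$, $\kappa=3/4$ and $t=13/2$ gives $N=p^3$ and exponent $4/15$.

## 4 Hardness from Local Generators

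We now replace Conjecture 1 by an assumption that does not mention tensors or paths. The price is a larger $N$.

### 4.1 The gap reduction

A map $G:\{0,1\}^n\to\{0,1\}^{n^C}$ is *$K$-local* if each output depends on at most $K$ inputs. It is specified by these inputs and a truth table for each output. A *planted string* is $G(w)$, for uniform $w$, with each bit flipped independently with a fixed probability $\eta\in[0,1/10]$.

**Proposition 4 (Unconditional reduction).** *Fix integers $a\ge2$ and $K\ge1$, and let $C=a(k+3)+1$. Let $q$ be the least prime in $[n^a,2n^a]$, and set $p=q^3$ and $M=q^kp$. There is a randomized algorithm that takes a $K$-local map $G$ with $n^C$ outputs and a string $y\in\{0,1\}^{n^C}$. In time $\exp(O(\sqrt n\log^2n))$, it produces a system $U$ of $M$ lists in dimension $p$, together with $T_U$. Uniformly in $G$, with probability $1-o(1)$:*

1. *if $y$ is planted, then $\operatorname{val}(U)\ge Mq^{2k}/2$;*
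2. *if $y$ is uniform, then $\operatorname{val}(U)\le7M(n^2q)^k$.*

The proof is in Appendix C.4. The seed is encoded as a bivariate polynomial of degree $O(\sqrt n)$, and the paths become curves in $\mathbb F_q^2$. Each curve passes through the seed positions read by one block of outputs. Its list contains every local view of the polynomial that approximately explains that block. The main step shows that a fixed sign vector correlates with only polynomially many restrictions to a curve. A random block of logarithmic length then usually rejects all of them.

### 4.2 Computational lower bound

**Assumption 1 (Local generators).** *For every integer $C\ge2$, there are $K$, $\eta\in[0,1/10]$, and a sequence of distributions on $K$-local maps $G:\{0,1\}^n\to\{0,1\}^{n^C}$ with the following property. Given $G$, no uniform randomized algorithm running in time $\exp(\sqrt n\log^3n)$ strongly distinguishes a planted string from a uniform one.*

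Sparse noisy parity is a standard candidate. For $n^C$ random $K$-sparse equations, the spectral algorithms of Raghavendra, Rao and Schramm (2017) take time $\exp(n^{1-2(C-1)/(K-2)+o(1)})$. Kothari et al. (2017) prove matching sum-of-squares lower bounds. The exponent tends to $1$ as $K$ grows, whereas any hardness exponent above $1/2$ suffices for Assumption 1.

**Theorem 2 (Conditional lower bound from local generators).** *Suppose Assumption 1 holds, and fix $d\ge3$ and $\varepsilon>0$. No approximator has distortion $O(p^{(d-2)/3-\varepsilon})$ on all selection tensors of format $(p,N)$ with $N\le\exp(p^\varepsilon)$.*

*Proof.* Choose $a\ge2$ with $2k/(3a)<\varepsilon$. Apply Proposition 4 to the maps that Assumption 1 supplies for $C=a(k+3)+1$. For large $n$,

$$\log N=O(\sqrt n\log^2n)\le n\le p^{1/(3a)}\le p^\varepsilon.$$

By (1), the planted lower bound on the cut norm exceeds the null upper bound by a factor of at least

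$$\frac{(q/n^2)^k}{14\cdot2^d}\ge\frac{p^{k/3-2k/(3a)}}{14\cdot2^d}.$$

This grows faster than the supposed distortion. The test $f(T_U)>7M(n^2q)^k$ therefore strongly distinguishes the two cases. It runs in time $\exp(O(\sqrt n\log^2n))$, contradicting Assumption 1. ∎

The exponent cannot be raised within the class of selection tensors.

**Theorem 3 (Matching upper bound).** *For every $d\ge3$, the cut norm of selection tensors has a deterministic polynomial-time approximator with distortion $2^{d+1}3^{k/2}p^{k/3}$, for all $N$.*

Appendix A gives the algorithm and its proof.

### 4.3 Connection with the literature

Passing a curve through queried points is a standard device from probabilistically checkable proofs (Arora et al., 1998). Reductions of size roughly $\exp(\sqrt n)$ are familiar from birthday repetition (Aaronson, Impagliazzo and Moshkovitz, 2014).

Our encoding concatenates a multiplicity code (Kopparty, Saraf and Yekhanin, 2014) with independent random inner codes, as in Guruswami and Rudra (2010). Lemma 3 below is a version of the differential-equation argument of Kopparty (2015), also used by Kalev and Ta-Shma (2022). Here these tools give a gap of nearly $q$ per mode in dimension $q^3$, without any low-degree test.

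The algorithm tries input vectors as candidate maximizers, as Hopkins and Tiegel (2026) do for $2\to q$ norms. A similar balance between elementary strategies gives the exponent $1/3$ for label cover (Charikar, Hajiaghayi and Karloff, 2011).

## 5 Discussion

Under Assumption 1, or under Conjecture 1 for arbitrarily small $\kappa$, the optimal exponent per short mode for rectangular tensors lies between $1/3$ and $1/2$. For selection tensors it equals $1/3$. A reverse gap can thus have the best possible exponent among Gaussian observations and still underestimate the distortion by a polynomial factor.

We have not improved the bound of Tang, Han and Zhang for $N=p$. Our constructions use the long modes to choose among many more than $p$ local views, and we do not know whether this can be avoided. It also remains open whether Theorem 3 extends to all rectangular tensors, and whether Theorem 2 holds with polynomial $N$ or under a worst-case assumption.

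## References

- Aaronson, S., Impagliazzo, R., and Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.
- Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.
- Applebaum, B. (2013). Pseudorandom generators with long stretch and low locality from random local one-way functions. *SIAM J. Comput.*
- Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM*.
- Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A., and Zhou, Y. (2012). Polynomial integrality gaps for strong SDP relaxations of Densest $k$-subgraph. *SODA*.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*.
- Charikar, M., Hajiaghayi, M., and Karloff, H. (2011). Improved approximation algorithms for label cover problems. *Algorithmica*.
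- Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.
- Guruswami, V., and Rudra, A. (2010). The existence of concatenated codes list-decodable up to the Hamming bound. *IEEE Trans. Inform. Theory*.
- Håstad, J., and Venkatesh, S. (2004). On the advantage over a random assignment. *Random Structures Algorithms*.
- He, S., Li, Z., and Zhang, S. (2013). Approximation algorithms for discrete polynomial optimization. *J. Oper. Res. Soc. China*.
- Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.
- Hopkins, S. B., and Tiegel, S. (2026). Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
- Hsieh, J.-T., Kothari, P. K., Pesenti, L., and Trevisan, L. (2024). New SDP roundings and certifiable approximation for cubic optimization. *SODA*.
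- Kalev, I., and Ta-Shma, A. (2022). Unbalanced expanders from multiplicity codes. *RANDOM*.
- Khot, S., and Naor, A. (2008). Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*
- Kopparty, S. (2015). List-decoding multiplicity codes. *Theory of Computing*.
- Kopparty, S., Saraf, S., and Yekhanin, S. (2014). High-rate codes with sublinear-time decoding. *J. ACM*.
- Kothari, P. K., Mori, R., O'Donnell, R., and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.
- Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- Raghavendra, P., Rao, S., and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.
- Tang, R., Han, Y., and Zhang, A. R. (2026). From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

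## Appendix A. Polynomial-Time Upper Bound for Selection Tensors

*Proof of Theorem 3.* Contracting both long modes of $T_U$ with $g_{b\ell}$ gives $u_{b\ell}^{\otimes k}$. By trying each power of two dividing $N$ as $L$, we recover a list system representing the input.

Let $\mathcal X\subset\{\pm1\}^p$ be a four-wise independent sample space of polynomial size (Alon, Babai and Itai, 1986). Let $\Theta$ be the largest value of $F_U$ on $\mathcal X\cup\{u_{b\ell}\}$. Since $F_U$ is convex, $\Theta\le\operatorname{val}(U)$. The algorithm outputs $2^{-d}\Theta$. By (1) and Lemma 1, it suffices to prove

$$\operatorname{val}(U)\le2\cdot3^{k/2}p^{k/3}\,\Theta.\tag{3}$$

Let $x^\star$ be an optimal sign vector. Choose a best vector $u_b$ from each list, and change its sign if needed so that $\beta_b=\langle u_b,x^\star\rangle\ge0$. Then $\operatorname{val}(U)=\sum_b\beta_b^k$.

For $x$ uniform on $\mathcal X$, the variable $\langle u_b,x\rangle$ has second moment $\|u_b\|_2^2$ and fourth moment at most $3\|u_b\|_2^4$. Hölder's inequality gives $\mathbb E|\langle u_b,x\rangle|\ge\|u_b\|_2/\sqrt3$. By Jensen's inequality,

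$$\sum_b\|u_b\|_2^k\le3^{k/2}\Theta.\tag{4}$$

Let $S=\{b:\|u_b\|_2>p^{1/3}\}$. For $b\notin S$,

$$\beta_b\le\|u_b\|_1=\|u_b\|_2^2\le p^{1/3}\|u_b\|_2.$$

By (4), these lists contribute at most $3^{k/2}p^{k/3}\Theta$ to the value. Inequality (4) also gives $|S|\le3^{k/2}p^{-k/3}\Theta$.

Put $V=\sum_{b\in S}\beta_b^k$ and $v=\sum_{b\in S}\beta_b^{k-1}u_b$, with all weights equal to one when $k=1$. Hölder's inequality gives

$$|\langle v,u_b\rangle|\le V^{1-1/k}F_U(u_b)^{1/k}\le V^{1-1/k}\Theta^{1/k},\qquad\sum_{b\in S}\beta_b^{k-1}\le V^{1-1/k}|S|^{1/k}.$$

Consequently,

$$V^2=\langle v,x^\star\rangle^2\le p\|v\|_2^2\le p\,V^{2-2/k}(|S|\Theta)^{1/k}.$$

Thus $V^2\le p^k|S|\Theta\le3^{k/2}p^{2k/3}\Theta^2$. Adding the two contributions proves (3). ∎

## Appendix B. An Additional Lemma

**Lemma 3.** *Let $q$ be prime, and let $\omega,n,\Delta$ be positive integers with $A=(\omega+2)n\Delta<q$. Let $\mathcal P\subseteq\mathbb F_q^{\omega+2}$ satisfy $|\mathcal P|<n^{\omega+2}$. Then at most $(\omega+1)nq^{\omega+2}$ polynomials $f\in\mathbb F_q[X]$ of degree at most $\Delta$ satisfy*

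$$(\xi,f(\xi),f'(\xi),\dots,f^{(\omega)}(\xi))\in\mathcal P$$

*for more than $A$ values $\xi\in\mathbb F_q$.*

*Proof.* By counting coefficients, some nonzero $R_0(X,Y_0,\dots,Y_\omega)$ with all individual degrees below $n$ vanishes on $\mathcal P$. For any $R$ with these degree bounds, the univariate polynomial $R[f]=R(X,f,f',\dots,f^{(\omega)})$ has degree at most $A$. Every $f$ being counted therefore satisfies $R_0[f]=0$.

As long as $R_i$ contains a $Y$-variable, let $Y_{j_i}$ be the one of largest index, and put $R_{i+1}=\partial R_i/\partial Y_{j_i}$. This derivative is nonzero because $n<q$. After fewer than $(\omega+1)n$ steps, the chain ends in a nonzero polynomial in $X$ alone.

For each counted $f$ there is thus an index $i$ with $R_i[f]=0$ and $R_{i+1}[f]\ne0$. Since $A<q$, some $\xi\in\mathbb F_q$ has $R_{i+1}[f](\xi)\ne0$. Differentiating $R_i[f]=0$ a total of $l\ge1$ times gives

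$$R_{i+1}[f]\,f^{(j_i+l)}+S_l\big(X,f,\dots,f^{(j_i+l-1)}\big)=0,$$

where the polynomial $S_l$ depends only on $R_i$ and $l$. Hence the tuple $(i,\xi,f(\xi),\dots,f^{(\omega)}(\xi))$ determines all derivatives of $f$ at $\xi$. These determine $f$, because $\Delta<q$. There are at most $(\omega+1)nq^{\omega+2}$ such tuples. ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 1

Summing $Z$ over its first $d-1$ modes gives $N$ independent centered Gaussians of variance $\nu/N$. With probability tending to one, their positive parts sum to at least $\sqrt{\nu N}/3$. Thus $r_p\ge\sqrt{\nu N}/3$ for large $p$. Since $\nu^{3/4}=p^{k/4}\sqrt{\nu N}$, the hypothesis gives $s_p/\nu^{3/4}\to\infty$.

Cauchy–Schwarz gives $\|\mu\|_F^2\ge s_p^2/\nu$, which is therefore much larger than $\sqrt\nu$. Given $\mu$, the statistic $\|Y\|_F^2$ has mean $\nu+\|\mu\|_F^2$ and variance $2\nu+4\|\mu\|_F^2$. Chebyshev's inequality bounds both errors. ∎

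### C.2 Proof of Proposition 2

The tensor $\mu$ is the selection tensor of the system in which all unplanted vectors are set to zero. Taking $x=w$ shows that this system has value $Mq^{2k}$. Lemma 1 and (1) give $\|\mu\|_\square\ge s_p$.

Now fix the paths and $x\in\{\pm1\}^p$, and let $x_v$ be the part of $x$ in cell $v$. For $\sigma$ uniform on $\Sigma$, the variable $\zeta=\langle\sigma,x_v\rangle/q$ is centered and satisfies $|\zeta|\le1$. Parseval's identity gives $\mathbb E\zeta^2=1/q$. Since $e^z\le1+z+z^2$ for $|z|\le1$, under $\mathbb Q$ we have

$$\mathbb E\exp(\pm\langle u_{b\ell},x\rangle/q)\le(1+1/q)^q\le e.$$

The probability in (2) is thus at most $2eLe^{-\tau/q}\le q^{-k}$. Lemmas 1 and 2, with (1), give the radius under $\mathbb Q$.

Under $\mathbb P$, the error $\hat\mu-\mu$ is the selection tensor of a null system with one vector per list set to zero. Setting vectors to zero cannot increase the value, so the same radius applies. Finally, $\tau\asymp q\log p$ and $q=p^{1/(3+\kappa)}$, which gives the ratio. ∎

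### C.3 Proof of Proposition 3

For $S\subseteq[M]$, define $\operatorname{ov}(S)=q|S|-|\bigcup_{b\in S}\Gamma_b|$.

Condition on the paths. Under $\mathbb Q$ the vectors $u_{b\ell}$ are independent. Hence $\Lambda$ has an orthogonal Hoeffding decomposition $\sum_J\Lambda^{=J}$, indexed by $J\subseteq[M]\times[L]$, and $\Lambda_{\le D}$ is the sum over $|J|\le D$.

Write $\Lambda$ as the average of the likelihood ratios $\Lambda_{\boldsymbol\ell}$ given the planted positions $\boldsymbol\ell=(\ell_b)$. The function $\Lambda_{\boldsymbol\ell}$ depends only on the vectors in those positions. Its $J$-component vanishes unless every position in $J$ is planted. This requires the positions to lie in distinct lists, forming a set $S$, and it then has probability $L^{-|S|}$.

In that event, the vectors indexed by $J$ are uniform on the tuples that agree on all shared cells. This set has null probability $(2q)^{-\operatorname{ov}(S)}$. Their marginal likelihood ratio therefore has squared norm $(2q)^{\operatorname{ov}(S)}$, and $\Lambda_{\boldsymbol\ell}^{=J}$ is a projection of it. By the triangle inequality,

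$$\|\Lambda^{=J}\|^2\le L^{-2|S|}(2q)^{\operatorname{ov}(S)}.$$

Each $S$ arises from $L^{|S|}$ such sets $J$, so

$$0\le\|\Lambda_{\le D}\|^2-1\le X:=\sum_{1\le|S|\le D}L^{-|S|}(2q)^{\operatorname{ov}(S)}.$$

We bound a fractional moment of $X$ over the paths. Put $\theta=\kappa-\delta\in(0,1)$. For $|S|=i\le D$, reveal the $qi$ values $c_b(\xi)$, $b\in S$, one at a time. Each repeats an earlier cell with conditional probability at most $i/B$, and $\operatorname{ov}(S)$ counts the repeats. Hence

$$\mathbb E(2q)^{\theta\operatorname{ov}(S)}\le\big(1+2q^\theta i/B\big)^{qi}\le\exp(2i^2q^{-\delta})\le e^{2i}.$$

Since $z\mapsto z^\theta$ is subadditive,

$$\mathbb EX^\theta\le\sum_{i\ge1}\big(e^2ML^{-\theta}\big)^i.$$

By the choice of $\delta$, $ML^{-\theta}=q^{k+3+\kappa-t\theta}\to0$. Thus $X\to0$ in probability. ∎

### C.4 Proof of Proposition 4

**Parameters.** Set

$$\omega=3a,\qquad g=\lceil\sqrt n\rceil,\qquad m=\lceil8(\omega+3+k)\log q\rceil,\qquad\Delta=2gKm,$$

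and let $A=(\omega+2)n\Delta$ and $\tau=n^2q$. We have $\Delta=O(\sqrt n\log n)$. For large $n$,

$$Mm\le n^C,\quad g^2\le q,\quad A\le n^2/2<q,\quad q^3<n^{\omega+2},\quad(\omega+1)n\le q.\tag{5}$$

Split the first $Mm$ outputs of $G$ into $M$ blocks of size $m$. Let $I_b$ be the set of inputs read by block $b$, so $|I_b|\le Km$.

**Curves.** Assign to the $n$ inputs distinct points $(\xi_i,\upsilon_i)$ from

$$\{(j+gj',j'):0\le j,j'<g\}\subset\mathbb F_q^2.$$

Their first coordinates are distinct. Let $\mathcal W$ be the space of polynomials in $\mathbb F_q[X,Y]$ of total degree at most $2g$. Grid interpolation in the coordinates $(X-gY,Y)$ shows that every assignment to these points extends to an element of $\mathcal W$.

For each block $b$, choose $c_b\in\mathbb F_q[X]$ of degree less than $Km$ with $c_b(\xi_i)=\upsilon_i$ for all $i\in I_b$.

**Labels.** The *label* of $W\in\mathcal W$ on block $b$ is the tuple $\lambda=(\lambda_{ij})_{i+j\le\omega}$, where

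$$\lambda_{ij}(X)=(\partial_X^i\partial_Y^jW)(X,c_b(X)).$$

Each entry has degree at most $\Delta$. The labels on block $b$ form a linear space $\mathcal L_b$ of size at most $q^{(\omega+1)^2(\Delta+1)}$. Let $L$ be the least power of two above this bound, so $\log L=O(\sqrt n\log^2n)$. A basis of $\mathcal L_b$ can be computed in time polynomial in $n$.

The value $\lambda(\xi)$ is the *jet* of $W$ at $(\xi,c_b(\xi))$, meaning its tuple of partial derivatives of order at most $\omega$. For fixed $b$ and $\xi$, the chain rule shows that

$$\lambda(\xi)\ \text{ determines }\ \lambda_{00}(\xi),\lambda_{00}'(\xi),\dots,\lambda_{00}^{(\omega)}(\xi).\tag{6}$$

**Lists.** Divide the $p=q^3$ coordinates into cells of size $q$, indexed by $\mathbb F_q^2$. For every cell $v$ and every possible jet $\sigma$, draw an independent uniform vector $\phi(v,\sigma)\in\{\pm1\}^q$. This table has polynomial size. Let $u_{b\lambda}$ equal $\phi(v,\lambda(\xi))$ on each cell $v=(\xi,c_b(\xi))$, and zero elsewhere. It has $q^2$ nonzero entries.

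Call $\lambda\in\mathcal L_b$ *admissible* if the values $\lambda_{00}(\xi_i)$, $i\in I_b$, are bits which, used as inputs to $G$, reproduce at least $3m/4$ bits of block $b$ of $y$. List $b$ consists of the vectors $u_{b\lambda}$ with admissible labels, padded with zero vectors to length $L$. Writing down $U$ and $T_U$ takes time $\operatorname{poly}(n,L)$, as required.

**The planted case.** With probability $1-o(1)$, at most $Mm/8$ of the bits used are flipped. Then at least $M/2$ blocks contain at most $m/4$ flips. Let $W\in\mathcal W$ extend the seed $w$. Its label is admissible on each of these blocks.

Define $x$ on each cell $v$ by applying $\phi(v,\cdot)$ to the jet of $W$ at $v$. The label $\lambda$ of $W$ on any block $b$ satisfies $\langle u_{b\lambda},x\rangle=q^2$. Hence $\operatorname{val}(U)\ge Mq^{2k}/2$.

**The uniform case.** Call $\lambda\in\mathcal L_b$ *heavy for $x$* if $|\langle u_{b\lambda},x\rangle|>\tau$. This notion does not depend on $y$. Call a sequence $\lambda^1,\lambda^2,\dots$ in $\mathcal L_b$ *spread* if, for every $j$, the set

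$$E_j=\{\xi\in\mathbb F_q:\lambda^j(\xi)=\lambda^i(\xi)\text{ for some }i<j\}$$

has at most $A$ elements.

*Step 1: spread sequences of heavy labels are short.* Put $R=q^2$. Fix a block $b$, a spread sequence of length $R$, signs $\epsilon_1,\dots,\epsilon_R$, and the $q^2$ entries of a sign vector $x$ on the curve. Consider

$$\sum_{j=1}^R\epsilon_j\langle u_{b\lambda^j},x\rangle.$$

The pairs $(j,\xi)$ with $\xi\in E_j$ contribute at most $RAq\le R\tau/2$. All other pairs use distinct entries of the table $\phi$, so their contribution is a sum of at most $Rq^2$ independent signs. By Hoeffding's inequality, the total exceeds $R\tau$ with probability at most

$$\exp\Big(-\frac{(R\tau/2)^2}{2Rq^2}\Big)=\exp(-Rn^4/8).$$

There are at most $M(2L)^R2^{q^2}=M(4L)^R$ choices, and $\log L=o(n^4)$. With probability $1-o(1)$ over $\phi$, therefore, no $b$ and $x$ admit a spread sequence of $R$ heavy labels. Fix such a table.

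*Step 2: heavy labels have few first components.* Fix $b$ and $x$, and take a longest spread sequence of heavy labels. Its length is less than $R$. Let $\mathcal P$ be the set of tuples

$$\big(\xi,\lambda_{00}(\xi),\dots,\lambda_{00}^{(\omega)}(\xi)\big)$$

with $\xi\in\mathbb F_q$ and $\lambda$ in this sequence. Then $|\mathcal P|\le q^3$.

No heavy label can be appended to the sequence. Hence every heavy label has more than $A$ points $\xi$ at which its value equals that of some member of the sequence. By (5), (6) and Lemma 3, the heavy labels have at most

$$(\omega+1)nq^{\omega+2}\le q^{\omega+3}$$

distinct components $\lambda_{00}$.

*Step 3: a random block rejects them.* Admissibility depends on a label only through $\lambda_{00}$. For fixed $\lambda_{00}$ and uniform $y$, Hoeffding's inequality bounds its probability by $e^{-m/8}\le q^{-(\omega+3+k)}$. Thus list $b$ contains a heavy label with probability at most $q^{-k}$, which is (2).

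Given $G$ and $\phi$, the lists depend on disjoint blocks of $y$ and are independent. Lemma 2 gives $\operatorname{val}(U)\le7M(n^2q)^k$ with probability $1-o(1)$. ∎
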